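# Polylogarithmically Many Pixels Suffice for Self-Dictionary Endmember Extraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-dictionary methods extract $r$ endmembers from $n$ pixels by solving a convex program with about $n^2$ variables. Mizutani recently proposed keeping only the pixels that generate extreme rays of the data cone, and observed that very few remain. That work does not bound their number, and the reduced program can be much less accurate than the original. We address both issues for the linear mixing model with pure pixels, arbitrary abundances and Gaussian noise of standard deviation $\sigma$. For fixed $r\ge4$, the worst-case expected number of remaining pixels is of exact order
$$(\log n)^{(r-2)/2}\Big(\log\frac1{\sigma\sqrt{\log n}}\Big)^{r-3},$$
and we also determine the order for $r=3$. In contrast, general smoothed bounds for convex hulls are polynomial in $1/\sigma$. We then give a reduction of polylogarithmic size that solves the self-dictionary linear program of the whole image exactly. Finally, when each endmember has a fixed fraction of pure pixels, a weighted sample of polylogarithmic size preserves all nonnegative convex losses simultaneously, to small relative error.

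## 1. Introduction

A hyperspectral image may contain a hundred thousand pixels but only a few materials. Self-dictionary methods find the spectra of these materials, called endmembers, by asking which pixels are needed to represent all the others. The linear programming (LP) method [2, 3] has one variable for each pair of pixels. Even with column generation [4], it runs for hours on standard images.

Mizutani [1] proposed to shrink the image first. His method REDIC computes a truncated singular value decomposition (SVD), and its subroutine DRS then deletes pixels that lie in the cone generated by the others. He proved that, under small noise, a pixel near each endmember survives. This paper studies how far an image can be reduced and what the reduction can preserve.

### Signal Model

The image is a matrix
$$A=[a_1,\dots,a_n]=M+V,\qquad M=WH .$$
The columns $w_1,\dots,w_r$ of $W\in\mathbb R^{d\times r}$ are the endmember signatures. The columns $h_i$ of $H\in\mathbb R^{r\times n}$ are abundance vectors, which are nonnegative and sum to one. Pixel $i$ is *pure* for endmember $l$ if $h_i=e_l$. The noise $V=[v_1,\dots,v_n]$ has independent $N(0,\sigma^2)$ entries. No distribution is assumed for $H$.

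### Motivation and Research Questions

In the experiments of [1], DRS keeps 20 of 9025, 53 of 10000 and 483 of 91254 pixels. The bounded-noise model of [1] cannot account for this. If $r\ge3$ and the signatures are linearly independent, then for any $\epsilon>0$ all pixels of the form
$$s\,w_1+(1-s)\,w_2-\epsilon\,s(1-s)\,w_3,\qquad 0<s<1, \tag{1.1}$$
are extreme in the cone that they generate together with the signatures. Thus arbitrarily small noise can leave nothing to delete. Our first question is: *how many pixels survive when the noise is random?*

The same experiments show a cost in accuracy. On the Urban image, the angular error score rises from 7.90 to 15.86 when the LP method uses only the survivors. REDIC repairs this heuristically, by adding back random pixels. Our second question is: *is there a small reduction that provably preserves the optimization problem?*

### Contributions

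We give three results, each for a fixed number of endmembers.

First, Theorem 3.1 determines the worst-case expected size of the DRS output up to a constant factor. The size is polylogarithmic in both $n$ and $1/\sigma$. One pure pixel per endmember suffices, and the SVD may be computed from the same noisy image.

Second, Theorem 3.2 shows that the LP of the whole image can be solved exactly on the pixels of halfspace depth at most $r$. With $r$ pure pixels per endmember, the expected number of such pixels is polylogarithmic, and they can be found in nearly linear time.

Third, Theorem 3.3 treats objectives that are sums over pixels, such as Frobenius-norm models. Sampling pixels inversely to their depth preserves every nonnegative convex loss at once.

Section 2 states the assumptions and reviews the methods. Section 3 presents the results and discusses earlier work, and Section 4 concludes. The proofs are in Appendices A–C.

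### Notation

We write $[n]=\{1,\dots,n\}$, and $A(\mathcal K)$ for the submatrix with column indices in $\mathcal K$. The $l$th entry of a vector $x$ is $x(l)$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\cdot\|_1$ of a matrix is its largest column $L_1$ norm. The $k$th singular value of $X$ is $s_k(X)$. For a compact set $S$, put $\psi_S(u)=\max_{x\in S}u^\top x$.

The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $r$ and on the number $\chi$ below.

## 2. Self-Dictionary Methods and Data Reduction

### 2.1. Problem Formulation

Let $U_r\Sigma_rV_r^\top$ be the top-$r$ truncated SVD of $A$. As in [1, 4], all algorithms operate on
$$A'=[a'_1,\dots,a'_n]=\Sigma_rV_r^\top\in\mathbb R^{r\times n}.$$

**Assumption 2.1.** We have $d\ge r\ge3$, and the following hold.

- (a) Each endmember has at least $q\ge1$ pure pixels.
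- (b) There is a unit vector $z$ such that $z^\top w_l=1$ and $\|w_l\|\le\chi$ for all $l$.
- (c) $0<\sigma\sqrt{\log n}\le c_0$.
- (d) Either $d=r$, or $s_r(M)\ge C_0(1+\sigma\sqrt n+\sigma d)$.

Here $c_0$ is sufficiently small and $C_0$ is sufficiently large in terms of $r$ and $\chi$.

Part (b) follows from the normalization in [1]. If the signatures are nonnegative with unit $L_1$ norm, multiply the image by $\sqrt d$ and take $z=\mathbf 1/\sqrt d$. Then $\chi$ bounds the ratio of the root mean square of a signature to its mean. Part (d) ensures that the SVD finds the signal subspace. It is the only assumption affected by the conditioning of $W$, and when $d=r$ the matrix $W$ may even be singular.

Our bounds are expressed through
$$L=\log n,\qquad \Lambda=\log\frac1{\sigma\sqrt L},\qquad
N_m=\begin{cases}\sqrt{L\min\{L,\Lambda\}},& m=2,\\[2pt] L^{(m-1)/2}\Lambda^{m-2},& m\ge3.\end{cases}$$
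We take $c_0\le e^{-2}$, so that $\Lambda\ge2$.

### 2.2. Review of the Methods

The LP method solves the model
$$\mathsf H:\quad \min_X\ \|A'-A'X\|_1\quad\text{subject to}\quad \operatorname{tr}X=r,\quad 0\le X(i,j)\le X(i,i)\le1 .$$
A postprocessing step then selects endmembers using the diagonal of an optimal solution [3, 4]. A second family of methods [5, 6] uses variants of the model
$$\min_X\ \tfrac12\|A'-A'X\|_F^2+\mu\sum_i\max_jX(i,j)\quad\text{subject to}\quad X\ge0,\ \ \mathbf 1^\top X=\mathbf 1^\top, \tag{2.1}$$
where $\mu>0$.

The only fact we need about DRS is [1, Theorem B.1]. In exact arithmetic, its output $\mathcal K$ is an inclusion-minimal set with $\operatorname{cone}(A'(\mathcal K))=\operatorname{cone}(A')$.

## 3. Theoretical Results and Algorithm Development

### 3.1. Main Theorem

**Theorem 3.1.** *Let $\mathcal K$ be the output of DRS for $A'$.*

*(a) Under Assumption 2.1, $\ \mathbb E|\mathcal K|\le CN_{r-1}$.*

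*(b) Let $d=r\ge3$ and let $W$ be nonsingular. There is $c_W>0$ with the following property. If $n\ge1/c_W$, $\sigma\sqrt L\le c_W$ and $\Lambda\le n^{1/(3r)}$, then some abundance matrix with a pure pixel for each endmember gives $\mathbb E|\mathcal K|\ge c_WN_{r-1}$.*

The proof is in Appendix A. The worst-case orders are:

| Endmembers | Expected number of surviving pixels |
|---|---|
| $r=3$ | $\sqrt{L\min\{L,\Lambda\}}$ |
| $r=4$ | $L\Lambda$ |
| $r\ge4$ | $L^{(r-2)/2}\Lambda^{r-3}$ |

For three endmembers, $O(\log n)$ pixels survive however small the noise is. From four endmembers on, the count keeps growing as the noise decreases, but only polylogarithmically.

The case $r=3$ is a planar convex hull problem. For arbitrary perturbed points in a disk, the smoothed number of vertices is $O(\sqrt L+L^{1/4}\sigma^{-1/2})$ [9], and the power $\sigma^{-1/2}$ is necessary [8]. Three pure pixels remove this power entirely.

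### 3.2. Exact Reduction for the LP Method

The *depth* of pixel $i$, written $\operatorname{dep}(i)$, is the smallest number of columns of $A'$ in a closed halfspace containing $a'_i$. This is Tukey's halfspace depth. Put
$$\mathcal D=\{i\in[n]:\operatorname{dep}(i)\le r\}.$$

**Algorithm 1** (depth screening). Return $\mathrm{Shallow}([n],r)$, where $\mathrm{Shallow}(\mathcal I,k)$ is defined as follows.

1. Compute the index set $\mathcal V$ of the vertices of $\operatorname{conv}(A'(\mathcal I))$.
2. If $k=1$, return $\mathcal V$. Otherwise return $\mathcal V\cup\bigcup_{v\in\mathcal V}\mathrm{Shallow}(\mathcal I\setminus\{v\},k-1)$.

**Theorem 3.2.** *Suppose that $n\ge r$ and that the columns of $A'$ are distinct, as they are almost surely in our model.*

*(a) Model $\mathsf H$ has the same optimal value for $A'(\mathcal D)$ as for $A'$. The diagonal of any optimal solution for $A'(\mathcal D)$, padded with zeros, is the diagonal of an optimal solution for $A'$.*

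*(b) Algorithm 1 returns $\mathcal D$, and it can be implemented with at most $Cn|\mathcal D|^r$ arithmetic operations.*

*(c) Under Assumption 2.1 with $q\ge r$, we have $\mathbb E|\mathcal D|\le CN_r=CL^{(r-1)/2}\Lambda^{r-2}$.*

The proof is in Appendix B. By Markov's inequality, $|\mathcal D|\le CN_r/\delta$ with probability at least $1-\delta$. After the SVD, an optimal diagonal of the full LP is therefore obtained from $n\operatorname{polylog}(n/\sigma)$ operations and one LP of polylogarithmic size, at any fixed confidence level. Running the usual postprocessing on the full image then gives an output of the unreduced LP method.

### 3.3. Weighted Reduction for All Convex Losses

Interior pixels contribute to sums such as the one in (2.1), so they must be represented in the reduced data.

**Algorithm 2** (inverse-depth sampling). Given $\lambda\ge1$, keep each pixel $i$ independently with probability $p_i=\min\{1,\lambda/\operatorname{dep}(i)\}$. Set $\omega_i=1/p_i$ if it is kept, and $\omega_i=0$ otherwise.

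**Theorem 3.3.** *Let Assumption 2.1 hold, let $0<\eta<1$, and put $Q=LN_r+n/q$. Algorithm 2 keeps at most $C\lambda Q$ pixels in expectation. If $\lambda\ge C(LQ/\eta^2)^{2r+4}$, then with probability at least $1-\eta-C/n$,*
$$\Big|\sum_i\omega_if(a'_i)-\sum_if(a'_i)\Big|\le\eta\sum_if(a'_i)$$
*for all convex functions $f:\mathbb R^r\to[0,\infty)$ simultaneously.*

The proof is in Appendix C. If $q/n$ and $\eta$ are bounded below, polylogarithmically many pixels suffice. No such statement holds for bounded adversarial noise. Each vertex of the convex hull must be kept, because some nonnegative convex function vanishes at every other pixel, and (1.1) produces arbitrarily many vertices.

The theorem applies to the squared distance from any candidate simplex or cone. It also reduces (2.1) to polylogarithmic size, in two steps.

1. Write $A'=A'(\mathcal V)Y$, where $\mathcal V$ indexes the vertices of $\operatorname{conv}(A')$ and $Y$ is column stochastic. Replacing $X$ by $YX$ keeps the residual and does not increase the penalty. So the dictionary can be restricted to $\mathcal V$, all of which Algorithm 2 keeps.
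2. Fix upper bounds $x$ on the rows of $X$. The best residual term is then a sum over pixels of half the squared distance to the convex set $\{A'(\mathcal V)y:0\le y\le x,\ \mathbf 1^\top y=1\}$.

Hence the row bounds that are optimal for the weighted sample are optimal for (2.1) within a factor $(1+\eta)/(1-\eta)$.

### 3.4. Discussion on Prior Work

The expected number of vertices of a random polytope in $\mathbb R^m$ is of order $(\log n)^{(m-1)/2}$ for Gaussian samples [12], and $(\log n)^{m-1}$ for uniform samples from a polytope [13]. These results do not cover arbitrary abundances. The smoothed analyses [7, 8, 9] allow arbitrary centers, and their bounds are polynomial in $1/\sigma$. We know of no earlier size bound that uses pure pixels.

Several tools in our proof have precedents. Turning extremality into a margin by shifting a Gaussian vector is standard in smoothed analysis [9, 10, 11]. Lemma A.3 is the packing argument of Dudley [14] and of Bronshteyn and Ivanov [15]. Dyadic subdivisions near a boundary appear in entropy bounds for convex functions [16]. The main new ingredient is the count in Proposition A.1, in which the available variation is shared along chains of dyadic scales.

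Vertex sets have been used to accelerate archetypal analysis [17]. The column generation method of [4] is exact, but to our knowledge it has no bound on the size of its subproblems. Algorithm 2 is a form of sensitivity sampling [18], and sampling is combined with hull points for a different loss in [19]. The usual sampling arguments require a class of losses of bounded dimension, which the class of all convex functions is not. Assumptions of many nearly pure pixels are used in [20].

## 4. Concluding Remarks

Under Gaussian noise, pure pixels limit the number of extreme pixels to a polylogarithm, whatever the other abundances are. As a consequence, the self-dictionary LP has an exact reduction of polylogarithmic size. With many pure pixels, additive convex models have an approximate one.

These results are asymptotic for fixed $r$. We have not estimated the constants or run experiments. The exponents in Theorem 3.1 are optimal, but those in Theorem 3.3 are probably far from it. Algorithm 2 also uses exact depths, which take $n^{O(r)}$ time to compute. A practical version of it, and an extension to signal-dependent noise, are left for future work.

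## Appendix A. Analysis of the Number of Surviving Pixels

Let $P=U_rU_r^\top$ and $b_i=Pa_i$. The $b_i$ are an isometric copy of the $a'_i$. We treat two settings together, and in each we put $x_i=\pi(b_i)\in E$.

- *Convex setting:* $m=r$, $\ \pi(b)=b$, and $E=\operatorname{range}P$.
- *Conical setting:* $m=r-1$, $\ \pi(b)=b/z^\top b$, and $E=\{b\in\operatorname{range}P:z^\top b=1\}$.

Pixel $i$ is *$(k,t)$-exposed* if some unit vector $u$ parallel to $E$ satisfies
$$u^\top(x_i-x_j)\ge t\quad\text{for all but at most $k-1$ indices }j\ne i .$$
The margin $t$ may be negative. We use the two scales
$$\Delta=\sigma/\sqrt L,\qquad \epsilon=C_1\sigma\sqrt L,$$
where $C_1\ge16\chi$ is fixed in Section A.3.

### A.1. Proof of Theorem 3.1(a)

The first proposition counts points with a positive margin near a polytope.

**Proposition A.1.** *Let $2\le m\le r$ and $0<\delta\le\beta\le D$. Let $S\subset\mathbb R^m$ be the convex hull of at most $r$ points, with diameter at most $D$. Suppose that points $x_1,\dots,x_N$ within distance $\beta$ of $S$ and unit vectors $u_1,\dots,u_N$ satisfy*
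$$u_a^\top x_a\ge\psi_S(u_a)-\beta,\qquad u_a^\top(x_a-x_b)\ge\delta\quad(a\ne b).$$
*Put $R=\beta/\delta$ and $\ell=\log(2+D/\beta)$. Then*
$$N\le\begin{cases}C\sqrt{R\min\{R,\ell\}},&m=2,\\ CR^{(m-1)/2}\ell^{m-2},&m\ge3.\end{cases}\tag{A.1}$$

The second proposition removes the need for a positive margin.

**Proposition A.2.** *Under Assumption 2.1, there is an event $\mathcal G$ of probability at least $1-C/n$ on which $\|Pv_i\|\le\epsilon$ and $z^\top b_i\ge1/2$ for all $i$. In both settings, for $1\le k\le q$,*
$$\mathbb E\big[\mathbf 1_{\mathcal G}\cdot\#\{i: i\text{ is }(k,-\Delta)\text{-exposed}\}\big]\le CkN_m .$$

*Proof of Theorem 3.1(a).* Use the conical setting. On $\mathcal G$, the minimality of $\mathcal K$ implies that each $x_i$ with $i\in\mathcal K$ is a vertex of $\operatorname{conv}\{x_1,\dots,x_n\}$. Such a pixel is $(1,-\Delta)$-exposed. Hence $\mathbb E|\mathcal K|\le CN_{r-1}+n\Pr(\mathcal G^c)\le CN_{r-1}$. ∎

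### A.2. Proof of Proposition A.1

We begin with the case in which all margins are also bounded above.

**Lemma A.3.** *Let $N\ge2$ and $\delta>0$. If $x_a,u_a\in\mathbb R^m$, $a\in[N]$, satisfy $\delta\le u_a^\top(x_a-x_b)\le v$ for all $a\ne b$, then $N\le C(v/\delta)^{(m-1)/2}$.*

*Proof.* We may restrict to the affine hull of the points, since lowering $m$ only improves the bound. Regarding the $u_a$ as linear functionals, the hypothesis is affine invariant. By John's theorem we may therefore assume $B\subset K\subset mB$, where $K=\operatorname{conv}\{x_a\}$ and $B$ is the unit ball.

Each $u_a$ varies by at most $v$ on $K$, so $\|u_a\|\le v$. Put $\hat u_a=u_a/\|u_a\|$ and $\rho=\sqrt{\delta/v}\le1$. The points $x_a+\hat u_a$ are at distance one from $K$, and
$$\|(x_a+\hat u_a)-(x_b+\hat u_b)\|^2\ge2(\hat u_a-\hat u_b)^\top(x_a-x_b)\ge4\rho^2 .$$
The open balls of radius $\rho$ around them are disjoint. They lie between $K+(1-\rho)B$ and $K+(1+\rho)B$, a region of volume at most $C\rho$ by Steiner's formula. Thus $N\rho^m\le C\rho$. ∎

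**Lemma A.4.** *Let $0<\theta\le1$ and $0<\delta\le\beta$. For $a\in[N]$, let $s_a\in[\theta,2]^{m-1}$, and let $f_a(s)=c_a+s^\top y_a$ with $y_a\ge0$ and $c_a\ge-\beta$. Suppose that*
$$f_a(s_a)\le\beta,\qquad f_b(s_a)\ge f_a(s_a)+\delta\quad(b\ne a).$$
*Then (A.1) holds with $R=\beta/\delta$ and $\ell=\log(2+1/\theta)$.*

*Proof.* Let $\phi=\min_af_a$. On the nonnegative orthant, $\phi$ is nondecreasing in every coordinate and is at least $-\beta$. Also $\phi(s_a)=f_a(s_a)\le\beta$.

**Boxes.** For a vector $p$ whose entries are integer powers of two, let $G_p=\{a:p/2<s_a\le p\}$, with inequalities taken entrywise. If $G_p$ is nonempty, put
$$v(p)=\max_{a\in G_p}\phi(s_a)-\phi(p/4).$$
For $b\in G_p$,
$$\tfrac14p^\top y_b\le f_b(s_b)-f_b(p/4)\le v(p).$$
Therefore, for $a,b\in G_p$,
$$f_b(s_a)-f_a(s_a)\le\phi(s_b)+\tfrac12p^\top y_b-\phi(p/4)\le3v(p).$$
Lemma A.3, applied to the points $(c_a,y_a)$ and the vectors $-(1,s_a)$, gives
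$$|G_p|\le1+C\,(v(p)/\delta)^{(m-1)/2}.\tag{A.2}$$

**Chains.** A *chain* is a set $\{2^jp:j\in\mathbb Z\}$. It is determined by $m-2$ ratios of coordinates, so at most $C\ell^{m-2}$ chains contain a nonempty box. Fix one chain, and let $T$ be its number of nonempty boxes. Clearly $T\le C\ell$.

If $a$ lies in a higher box of the chain than $b$, then $s_a\ge s_b$, and so
$$\phi(s_a)=f_a(s_a)\ge f_a(s_b)\ge\phi(s_b)+\delta .$$
Hence also $T\le2R+1$.

The number $v(p)$ is the length of a subinterval of $[\phi(p/4),\phi(p)]\cap[-\beta,\beta]$. For boxes whose positions in the chain have the same parity, these intervals have disjoint interiors. Consequently $\sum v(p)\le4\beta$ along the chain.

Now sum (A.2) over the chain. For $m\ge3$ the exponent is at least one, so the sum is at most $T+C(4R)^{(m-1)/2}\le CR^{(m-1)/2}$. For $m=2$, the Cauchy–Schwarz inequality bounds it by $T+C\sqrt{RT}\le C\sqrt{R\min\{R,\ell\}}$. Multiplying by the number of chains proves the lemma. ∎

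*Proof of Proposition A.1.* Cut $\mathbb R^m$ by the coordinate hyperplanes and by the hyperplanes through the origin orthogonal to differences of vertices of $S$. Triangulate the resulting cones. This gives at most $C$ simplicial cones, so we may assume that all $u_a$ lie in one of them. Let $g_1,\dots,g_m$ be its unit generators.

A single vertex of $S$ maximizes every functional in this cone. Translate it to the origin, so that $\psi_S$ vanishes on the cone.

Write $u_a$ as a nonnegative combination of the $g_l$. The generators lie in one orthant, so their inner products are nonnegative, and the largest coefficient lies in $[1/m,1]$. At the cost of a factor $m$, assume that it is always the last coefficient. Dividing by it gives
$$\tilde u_a=\sum_lt_a(l)g_l,\qquad t_a\in[0,1]^m,\quad t_a(m)=1,\quad 1\le\|\tilde u_a\|\le m .$$
Put $\xi_b(l)=\beta-g_l^\top x_b$, which lies in $[0,3D]$. The hypotheses imply
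$$t_a^\top\xi_a\le2m\beta,\qquad t_a^\top(\xi_b-\xi_a)\ge\delta\quad(b\ne a).$$

Let $\theta=\beta/D$. For $l<m$, set $y_b(l)=\xi_b(l)$ and $s_a(l)=t_a(l)+\theta$. Set $c_b=\xi_b(m)-\theta\mathbf 1^\top y_b$. Then $c_b\ge-3m\beta$ and $c_b+s_a^\top y_b=t_a^\top\xi_b$. Lemma A.4, with $3m\beta$ in place of $\beta$, completes the proof. ∎

### A.3. Proof of Proposition A.2

Let $P_X$ be the projector onto the top-$r$ left singular subspace of $X$, and put $P_0=P_M$. If $d=r$, all these projectors are the identity, and the estimates on their differences below are trivial.

For $d>r$ we use Wedin's theorem [21]: if $s_r(X)>s_{r+1}(Y)$, then $\|P_X-P_Y\|\le\|X-Y\|/(s_r(X)-s_{r+1}(Y))$. In particular,
$$\|P_X-P_Y\|\le\frac{2\|X-Y\|}{s_r(M)}\qquad\text{if }\ \|X-M\|,\ \|Y-M\|\le\frac{s_r(M)}4.\tag{A.3}$$

**The event $\mathcal G$.** Let $P^{(i)}$ be the projector obtained when $v_i$ is replaced by zero. It is independent of $v_i$. By standard Gaussian tail bounds, with probability at least $1-C/n$ we have, for all $i$,
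$$\|V\|\le3\sigma(\sqrt n+\sqrt d),\qquad \|v_i\|^2\le C\sigma^2(d+L),\qquad \|P_0v_i\|,\ \|P^{(i)}v_i\|\le C\sigma\sqrt L .$$
Call this event $\mathcal G$. On it, (A.3) and Assumption 2.1(d) give
$$\|(P-P^{(i)})v_i\|\le2\|v_i\|^2/s_r(M)\le C\sigma .$$
We can thus fix $C_1$ so that $\|Pv_i\|\le\epsilon$ and $\|P_0v_i\|\le\epsilon$ on $\mathcal G$. We then take $c_0$ small enough that $\epsilon\le1/12$.

Call a matrix $X$ *regular* if $\|P_X-P_0\|\le1/(4\chi)$ and every column of $P_X(X-M)$ has norm at most $2\epsilon$. On $\mathcal G$, the matrix $A$ is regular. For regular $X$ we have $z^\top P_Xw_l\ge3/4$. All points within $3\epsilon$ of $\operatorname{conv}(P_XW)$ therefore lie in
$$\Omega=\{b:z^\top b\ge1/2,\ \|b\|\le2\chi\},$$
and $\pi$ is $C$-Lipschitz on $\Omega$. Exposure for $X$ is defined as for $A$, using $P_X$.

**Lemma A.5.** *For $k\le q$, a regular matrix has at most $CkN_m$ pixels that are $(k,\Delta)$-exposed.*

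*Proof.* The set $S=\pi(\operatorname{conv}(P_XW))$ is the convex hull of the $r$ points $\pi(P_Xw_l)$, and its diameter is at most $C$. Every $x_i$ is within $C\epsilon$ of $S$. Every vertex of $S$ is within $C\epsilon$ of at least $q$ of the $x_i$.

For each exposed pixel $i$, fix a direction $u_i$ and its at most $k-1$ exceptions. Consider the $q$ pure pixels at a vertex of $S$ that maximizes $u_i$. One of them is either $i$ itself or not an exception. Hence $u_i^\top x_i\ge\psi_S(u_i)-C\epsilon$.

Form a graph on the exposed pixels by joining each one to its exceptions. Every subgraph has average degree at most $2k-2$, so the graph can be colored with $2k-1$ colors. Proposition A.1 applies to each color class, with $R\le CL$ and $\ell\le C\Lambda$. ∎

**Lemma A.6.** *Put $\tau=8\chi\Delta$. There is a deterministic set $\mathcal N$ of at most $C$ unit vectors in $\operatorname{range}P_0$ with the following property. Suppose that $\mathcal G$ holds, $k\le q$, and pixel $i$ is $(k,-\Delta)$-exposed for $A$. Then, for some $g\in\mathcal N$, the matrix $A^*=A+\tau ge_i^\top$ is regular and pixel $i$ is $(k,\Delta)$-exposed for $A^*$.*

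*Proof.* Let $\theta\le1/(4\chi)$ be a small constant, and let $\mathcal N$ be a $\theta$-net of the unit sphere of $\operatorname{range}P_0$. Stars denote quantities computed from $A^*$. If $C_0$ is large in terms of $\theta$, then (A.3) gives, for every $g\in\mathcal N$,
$$\|P-P_0\|\le\theta,\qquad\|P^*-P_0\|\le\theta,\qquad \|P^*-P\|\,(\chi+\|V\|)\le\theta\tau .$$
Each column of $P^*(A^*-M)$ has norm at most $\epsilon+2\tau\le2\epsilon$. Thus $A^*$ is regular.

Let $u$ witness the exposure of $i$, and choose $g\in\mathcal N$ with $\|g-u\|\le3\theta$. Then
$$\|b_j^*-b_j\|\le\theta\tau\quad(j\ne i),\qquad \|b_i^*-(b_i+\tau u)\|\le5\theta\tau .$$
In both settings, $\pi(b_i+\tau u)=x_i+\tau'u$ with $\tau'\ge\tau/(2\chi)=4\Delta$. In the conical setting this uses $z^\top u=0$. For each $j\ne i$ that is not an exception,
$$u^\top(x_i^*-x_j^*)\ge-\Delta+4\Delta-C\theta\tau\ge\Delta,$$
provided that $\theta$ is small.

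At least one such $j$ exists, since $k\le q<n$. So the projection of $u$ onto the directions of $E^*$ is nonzero. Projecting $u$ and normalizing it preserves the inequalities. ∎

*Proof of Proposition A.2.* Let $\varphi$ be the density of $A$. On $\mathcal G$ we have $|g^\top v_i|\le\|P_0v_i\|\le\epsilon$ for $g\in\mathcal N$. Since $\tau\epsilon\le C\sigma^2$ and $\tau\le C\sigma$,
$$\frac{\varphi(A+\tau ge_i^\top)}{\varphi(A)}=\exp\Big(-\frac{2\tau g^\top v_i+\tau^2}{2\sigma^2}\Big)\ge c .$$
Apply Lemma A.6, take a union bound over $g$, and translate the variable of integration. This gives
$$\Pr\big(\mathcal G,\ i\text{ is }(k,-\Delta)\text{-exposed}\big)\le C\Pr\big(A\text{ is regular},\ i\text{ is }(k,\Delta)\text{-exposed}\big).$$
Summing over $i$ and using Lemma A.5 proves the proposition. ∎

### A.4. Proof of Theorem 3.1(b)

Let $m=r-1$. We first construct abundances with a margin at many scales.

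**Lemma A.7.** *Let $\Lambda\ge2$ and $0<\beta\le e^{-\Lambda}$. There are between $cN_m$ and $CN_m$ pairs $(y_a,t_a)\in\mathbb R_+^m\times[0,1]^m$, indexed by distinct $a\in\mathbb Z^{m-1}$, such that*
$$\mathbf 1^\top y_a\le1,\qquad t_a(m)=1,\qquad t_a^\top y_a\le\beta,\qquad t_a^\top(y_b-y_a)\ge\frac{c\beta}L\|a-b\|_\infty .$$

*Proof.* **Case $m\ge3$.** Let $\xi(1),\dots,\xi(m-2)\in[0,\Lambda/(2m)]$ and $\xi(m)\in[-1,0]$ range over the multiples of $L^{-1/2}$. The integer multipliers form the index $a$, and the number of choices is of order $N_m$. Determine $\xi(m-1)$ by $\mathbf 1^\top\xi=\Lambda/2$. It lies in $[0,\Lambda]$. Put
$$y_a(l)=\frac\beta m\,e^{\xi_a(l)},\qquad t_a(l)=\frac{y_a(m)}{y_a(l)} .$$
The first three properties follow directly. For the last, let $x=\xi_b-\xi_a$. Its entries sum to zero, so the largest is at least $\|x\|_\infty/m$. Therefore
$$t_a^\top(y_b-y_a)=y_a(m)\sum_l\big(e^{x(l)}-1-x(l)\big)\ge c\beta\|x\|_\infty^2\ge\frac{c\beta}L\|a-b\|_\infty .$$

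**Case $m=2$.** Put $T=\min\{L,\Lambda\}$, $\nu=\beta/(2T)$ and $s=\sqrt{T/L}\le1$. For integers $0\le a\le T/s$, let
$$y_a=(e^{-as}/2,\ \nu as),\qquad t_a=(2\nu e^{as},\ 1).$$
Again the first three properties follow directly. With $x=(b-a)s$,
$$t_a^\top(y_b-y_a)=\nu(e^{-x}-1+x)\ge c\nu\min\{x^2,|x|\}\ge c\nu s^2|a-b| .$$
Since $\nu s^2=\beta/(2L)$ and $T/s=N_2$, the lemma follows. ∎

*Proof of Theorem 3.1(b).* In this proof, constants may depend on $W$. Since $d=r$, the matrix $A'$ is an orthogonal image of $A$, and we may work with $A$.

Apply Lemma A.7 with $\beta=c_1\sigma\sqrt L$, where $c_1\le1$ is a small constant. For large $n$ there are at most $\sqrt n$ indices $a$. Use $r$ pure pixels, and divide the others into one cluster per index, each of size $n'$ or $n'+1$. Give cluster $a$ the abundance vector $(y_a,1-\mathbf 1^\top y_a)$. Let $\bar\Phi$ be the standard normal upper tail, and define $\zeta$ by $\bar\Phi(\zeta)=1/n'$. Then $c\sqrt L\le\zeta\le C\sqrt L$.

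For $\theta\in[0,1]$, define $u_a$ by $W^\top u_a=-(t_a,0)-\theta\mathbf 1$, so that $c\le\|u_a\|\le C$. By the intermediate value theorem, we can choose $\theta$ so that
$$t_a^\top y_a+\theta=\sigma\zeta\|u_a\| .$$
Indeed, the left side is the smaller at $\theta=0$ because $c_1$ is small, and the larger at $\theta=1$ because $\sigma\sqrt L$ is small.

Consider the halfspace $\{x:u_a^\top x>0\}$. A pure pixel falls in it with probability at most $1/2$. A pixel of cluster $b$ does so with probability
$$\bar\Phi\Big(\zeta+\frac{t_a^\top(y_b-y_a)}{\sigma\|u_a\|}\Big)\le\frac1{n'}\,e^{-c\|a-b\|_\infty},$$
with equality for $b=a$. Here we used $\bar\Phi(\zeta+x)\le e^{-\zeta x}\bar\Phi(\zeta)$ for $x\ge0$.

The probabilities for pixels outside cluster $a$ are each at most $1/2$, and their sum is at most $C$. By independence, none of these pixels falls in the halfspace with probability at least $c$. Independently, some pixel of cluster $a$ falls in it with probability at least $1-1/e$.

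When both events occur, every subset of columns that generates $\operatorname{cone}(A)$ meets cluster $a$. Summing over $a$ gives $\mathbb E|\mathcal K|\ge cN_m$. ∎

## Appendix B. Analysis of Depth Screening

The separation theorem gives the following description of depth.

> **(B.1)** $\operatorname{dep}(i)\le k$ if and only if one can delete at most $k-1$ other columns so that $a'_i$ is outside the convex hull of the remaining other columns.

The next lemma expresses $\mathsf H$ through its diagonal. For $x\in[0,1]^n$, put
$$Z(x)=\{A'y:0\le y\le x\},\qquad \Theta(x)=\max_j\ \min_{b\in Z(x)}\|a'_j-b\|_1 .$$

**Lemma B.1.** *If $\mathbf 1^\top x=r$, then $\Theta(x)$ is the least objective value in $\mathsf H$ among feasible matrices with diagonal $x$.*

*Proof.* Every column $y$ of such a matrix satisfies $0\le y\le x$, so its objective value is at least $\Theta(x)$. Conversely, let $y$ give the best approximation of $a'_j$ in $Z(x)$. Since $y(j)\le x(j)\le1$, some $s\in[0,1]$ makes the $j$th entry of $(1-s)y+se_j$ equal to $x(j)$. Use this vector as column $j$. It is feasible, and its residual is $1-s$ times that of $y$. ∎

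*Proof of Theorem 3.2.* We first justify the remark on distinct columns. The law of $A$ has the same null sets as that of a centered Gaussian matrix. The top-$r$ right singular subspace of the latter is uniformly distributed, so the rows of $V_r$ are almost surely distinct. Since $\Sigma_r$ is almost surely invertible, so are the columns of $A'$.

(a) Among the minimizers of $\Theta$ on $\{x\in[0,1]^n:\mathbf 1^\top x=r\}$, choose one that maximizes $\sum_jx(j)\|a'_j\|^2$. Suppose that $x(i)>0$ for some $i\notin\mathcal D$. At most $r-1$ other entries of $x$ equal one. By (B.1), there is a convex combination
$$a'_i=\sum_j\alpha_ja'_j$$
that uses only indices $j\ne i$ with $x(j)<1$.

For small $t>0$, the vector $x'=x+t(\alpha-e_i)$ is feasible. Moreover $Z(x')\supset Z(x)$, since any amount up to $t$ of column $i$ can be replaced by this combination. Thus $x'$ is also a minimizer. The columns are distinct and the squared norm is strictly convex, so $x'$ has a larger value of $\sum_jx(j)\|a'_j\|^2$. This contradiction shows that some minimizer is supported on $\mathcal D$.

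The distance to $Z(x)$ is convex, so the maximum defining $\Theta$ is attained at a vertex of $\operatorname{conv}(A')$. Vertices have depth one and belong to $\mathcal D$. Hence, for $x$ supported on $\mathcal D$, the value $\Theta(x)$ is the same for $A'(\mathcal D)$ and $A'$. Lemma B.1 now gives (a).

(b) By (B.1), every index found by the algorithm lies in $\mathcal D$. Conversely, suppose that pixel $i$ is not a vertex but becomes one when a set $\mathcal T$ is deleted. Then $\mathcal T$ contains a current vertex, since otherwise the hull would not change. Induction on $|\mathcal T|$ shows that the algorithm finds all of $\mathcal D$.

There are at most $r|\mathcal D|^{r-1}$ calls, and each finds at most $|\mathcal D|$ vertices. Clarkson's algorithm [22] finds $s$ vertices among $n$ points using $O(s)$ scans and $O(n)$ LPs with $O(s)$ constraints. In fixed dimension, each such LP takes $O(s)$ operations [23]. The total is at most $Cn|\mathcal D|^r$.

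(c) Every pixel in $\mathcal D$ is $(r,-\Delta)$-exposed in the convex setting. Proposition A.2 gives $\mathbb E|\mathcal D|\le CN_r+n\Pr(\mathcal G^c)\le CN_r$. ∎

## Appendix C. Analysis of Inverse-Depth Sampling

We use the convex setting, identify $a'_i$ with $b_i$, and work on $\mathcal G$. Let $\kappa_i$ be the least $k$ for which pixel $i$ is $(k,-\Delta)$-exposed. Put
$$k_i=\min\{\kappa_i,q\}\le\operatorname{dep}(i),\qquad \Xi=\sum_i1/k_i .$$
Grouping the values $\kappa_i\le q$ dyadically and applying Proposition A.2 gives
$$\mathbb E[\mathbf 1_{\mathcal G}\,\Xi]\le CLN_r+n/q\le CQ.\tag{C.1}$$

For a convex function $f\ge0$, write $F=\sum_jf(b_j)$. A subgradient at $b_i$ gives a closed halfspace containing $b_i$ on which $f\ge f(b_i)$. Hence
$$f(b_i)\le F/\operatorname{dep}(i).\tag{C.2}$$

The following lemma gives one partition on which all convex losses vary little.

**Lemma C.1.** *For $0<\gamma\le1$, the pixels can be partitioned into at most $C\Lambda^r\gamma^{-2r}$ cells with the following property. If $i$ and $j$ share a cell and $\kappa_i\ge2$, then every convex $f\ge0$ satisfies*
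$$f(b_i)-f(b_j)\le C\gamma LF/k_i .$$

*Proof.* Round each number $\log(h_i(l)+\epsilon)$ to a grid of step $c\gamma$. Round $Pv_i$ to a grid of step $c\gamma\epsilon$ in $\operatorname{range}P$. This gives the stated number of cells, and within a cell
$$|h_j(l)-h_i(l)|\le\gamma\,(h_i(l)+\epsilon),\qquad\|Pv_i-Pv_j\|\le\gamma\epsilon .$$

If $b_i$ minimizes $f$, there is nothing to prove. Otherwise let $\rho u$ be a subgradient at $b_i$, with $\rho>0$ and $\|u\|=1$. Put
$$s(l)=\max_{l'}u^\top Pw_{l'}-u^\top Pw_l\in[0,2\chi],\qquad g=s^\top h_i .$$
Since abundances sum to one,
$$f(b_i)-f(b_j)\le\rho\,u^\top(b_i-b_j)\le\rho\big(s^\top(h_j-h_i)+\gamma\epsilon\big)\le C\gamma\rho\,(g+\epsilon).$$
On the other hand, nonnegativity and convexity give
$$F\ge\rho\sum_{j'}\max\{0,\,u^\top(b_{j'}-b_i)\}.$$

**Case $g\le4\epsilon$.** By the definition of $\kappa_i$, at least $\kappa_i-1\ge k_i/2$ terms of this sum exceed $\Delta$. Thus $F\ge\rho k_i\Delta/2$, and the claim follows from $\epsilon/\Delta=C_1L$.

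**Case $g>4\epsilon$.** The pure pixels of an endmember with $s(l)=0$ each contribute at least $g-2\epsilon\ge g/2$. Thus $F\ge\rho qg/2$, and the claim follows from $k_i\le q$. ∎

*Proof of Theorem 3.3.* The size bound follows from $\sum_ip_i\le\lambda\Xi$, from (C.1), and from $n\Pr(\mathcal G^c)\le C$.

For the error bound, divide the pixels into classes. Each pixel with $\kappa_i=1$ forms its own class. The others are classified by their cell and by $\lfloor\log_2\operatorname{dep}(i)\rfloor$. The number of classes satisfies
$$J\le\Xi+J_0,\qquad J_0=CL\Lambda^r\gamma^{-2r}.$$
The depths in a class $G$ lie in an interval $[D_G,2D_G)$.

Write $f(b_i)$ as the minimum of $f$ over the class of $i$, plus a remainder. By (C.2), the minimum is at most $F/D_G$. By Lemma C.1, the remainder is at most $C\gamma LF/k_i$. Hence $|\sum_i(\omega_i-1)f(b_i)|\le\mathcal EF$, where
$$\mathcal E=\sum_G\frac1{D_G}\Big|\sum_{i\in G}(\omega_i-1)\Big|+C\gamma L\sum_i\frac{|\omega_i-1|}{k_i}$$
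does not depend on $f$.

Given $A$, the $\omega_i$ are independent and nonnegative, with mean one and variance at most $\operatorname{dep}(i)/\lambda$. The Cauchy–Schwarz inequality gives
$$\mathbb E[\mathcal E\mid A]\le\sum_G\sqrt{\frac{2|G|}{\lambda D_G}}+C\gamma L\,\Xi\le2\sqrt{\frac{J\,\Xi}\lambda}+C\gamma L\,\Xi .$$
By (C.1) and Jensen's inequality,
$$\mathbb E[\mathbf 1_{\mathcal G}\,\mathcal E]\le C\lambda^{-1/2}\big(Q+\sqrt{J_0Q}\big)+C\gamma LQ .$$

Choose $\gamma=c\eta^2/(LQ)$. Since $r\ge3$, we have $\Lambda^r\le Q^3$, and so
$$Q^2+J_0Q\le C(LQ)^{2r+4}\eta^{-4r}.$$
For the stated range of $\lambda$, it follows that $\mathbb E[\mathbf 1_{\mathcal G}\,\mathcal E]\le\eta^2$. By Markov's inequality, $\mathcal G$ holds and $\mathcal E\le\eta$ with probability at least $1-\eta-C/n$. ∎
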